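# Coded Feature Bundling: Lossless Bundles without Exclusive Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Exclusive Feature Bundling (EFB) speeds up LightGBM by packing sparse features into a few columns, from whose histograms the original histograms can be read. Its lossless form requires that bundled features are never nonzero together, so it may save nothing even with two nonzeros per row. We show that this requirement is unnecessary, and we bound how far lossless bundling can go. Suppose the features have $N$ non-default bins in total, each row occupies at most $k$ of them, and a bundle has $b$ non-default bins. We construct $N/b+O\big((k+\sqrt{kN/b})\log^6(2N/k)\big)$ ordinary columns that reproduce every histogram exactly, whatever the conflicts are. For fixed $b$, this gives a randomized polynomial-time $(1+o(1))$-approximation to the best lossless bundling of any dataset with $k=o(\text{rank})$. For $b\ge32$ and $3\le k\le N/b$, the dataset of all such rows requires $N/b+\Omega(k)$ columns. It requires $N/b+\Omega(\sqrt{kN/b})$ columns among systematic bundlings, a class containing both EFB and our construction. Finally, for at least $bN$ i.i.d. rows of entropy $H$ with independent features of any density, the expected optimum is $\Theta(\mathbb E[\text{rank}]/b+H/\log(b+1))$, up to an additive polylogarithmic term.

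## 1 Introduction

Histogram-based gradient boosting spends most of its time adding gradients to bins, once for each row and column. LightGBM [1] reduces the number of columns by EFB. Features that never conflict share a column, and each receives its own range of bins. Ke et al. prove that minimizing the number of these bundles is NP-hard, and they use greedy graph coloring. They leave as future work an improvement of EFB that handles both sparse and dense features.

A better coloring algorithm cannot remove the main limitation. If every two features are nonzero together in some row, no two can be bundled without loss, however sparse the data are. However, the learner needs only that the bundle histograms *determine* the original ones. In this paper, we ask how many bundles this weaker requirement takes. The histogram routine stays unchanged: each row adds its gradient to one bin of each bundle. We give two constructions and accompany them with lower bounds. Below, $N$ is the number of non-default bins in the data and $b$ is the number allowed in one bundle.

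*Parity Bundling.* With full-rank data, about $N/b$ bundles are needed even if there are no conflicts. We show that $N/b+\tilde O(k+\sqrt{kN/b})$ bundles suffice for all rows with at most $k$ nonzeros (Theorem 3.1). A feature is represented by bins of other features together with parity bins, whose contributions cancel except for the feature wanted. For $b\ge32$ and $3\le k\le N/b$, the square-root term is optimal up to logarithmic factors among systematic bundlings (Theorem 5.2). For fixed $b\ge32$ and unrestricted lossless bundlings, $(1+o(1))N/b$ bundles suffice for all such rows if and only if $k=o(N)$ (Theorems 3.1 and 5.1).

*Token Bundling.* For dense rows, we replace likely combinations of bins by single tokens and bundle the tokens (Theorem 4.1). For at least $bN$ i.i.d. rows with independent features, the result is optimal in expectation up to an absolute constant factor and an additive polylogarithmic term (Theorem 5.3). Rank and entropy therefore govern the number of bundles. This answers the question of Ke et al. for such data, to the stated accuracy.

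Sec. 2 defines the problem and reviews earlier work. Sec. 3 and Sec. 4 present the constructions, Sec. 5 proves the lower bounds, and Sec. 6 concludes. Two probabilistic lemmas are proved in the supplementary materials.

## 2 Preliminaries

### 2.1 Lossless Bundling and Its Cost

Each binned feature has a default bin, such as the bin of zero. We introduce one *indicator* for each other bin, so a dataset becomes a matrix $X\in\{0,1\}^{n\times N}$. For row weights $g\in\mathbb R^n$, the histograms are $X^\top g$. Default bins are obtained by subtraction from the total. Arbitrary weights cover gradients, Hessians, counts, sampled rows, and the restriction to a tree node.

A *bundle* assigns each row a bin in $\{0,1,\dots,b\}$. Throughout, $b\ge2$ and $B=b+1$, so a one-byte column has $b=255$. Building the histograms of $q$ bundles takes $O(nq)$ additions and $qB$ counters. Logarithms are to base 2 unless marked, ranks are over $\mathbb R$, and the constants in $O,\Omega,\Theta$ are absolute. In particular, they do not depend on $b$.

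**Definition 2.1** *A collection of bundles is **lossless** for $X$ if, for every $g$, its histograms determine $X^\top g$. The least number of bundles in such a collection is $Q(X)$. We write $X_{N,k}$ for the dataset of all rows with at most $k$ ones.*

**Lemma 2.2** *A bundling is lossless if and only if its bins can be given **labels** in $\mathbb R^N$ so that every row of $X$ is the sum of the labels of its bins. Moreover,*

$$Q(X)\ge(\operatorname{rk}X-1)/b,\tag{1}$$

*and $Q(X)$ is unchanged when $X$ is restricted to a column basis.*

*Proof:* Let $Y$ be the $n\times qB$ incidence matrix of rows and bins. Then $Y^\top g$ determines $X^\top g$ exactly when $\ker Y^\top\subseteq\ker X^\top$. Equivalently, $X=Y\Lambda$ for some matrix $\Lambda$, whose rows are the labels. The $B$ columns of each bundle sum to the all-ones vector, so $\operatorname{rk}Y\le qb+1$. Finally, the condition depends only on the column space of $X$. $\square$

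The labels also recover each row, which is needed to apply a split. In exact arithmetic, a lossless bundling thus produces the same trees as the original data.

We call a labeled bundling **systematic** if, for every indicator $j$, some bundle has two bins whose labels differ by a nonzero multiple of the unit vector $e_j$. EFB with conflict rate $\gamma=0$, the setting of the main experiments in [1], is systematic. Its default bins have label $0$, and each $e_j$ labels one bin.

### 2.2 Related Work

Column compression by coloring goes back to sparse Jacobian estimation [2, 3], where indirect recovery is known to beat coloring [4]. That method multiplies by arbitrary real numbers, which the histogram routine does not do. With no limit on bins, the reduction in [1] and Zuckerman's theorem [5] make exclusive bundling NP-hard to approximate within $N^{1-\epsilon}$. Chromatic Learning [6] carries coloring to other learners, and feature hashing [7] accepts lossy collisions.

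Two existing formats are lossless without exclusivity. ELLPACK, used for GPU boosting [8], stores the $i$-th nonzero of each row in column $i$. It needs $k$ columns, but up to $N$ non-default bins in each. Co-coding [9] and the mailman algorithm [10] give a bin to each joint value of a group of features. A group of $s$ pairwise conflicting binary features can then need $\binom s2$ bins even when $k=2$.

The closest theory is that of batch codes, introduced by Ishai et al. [11]. These store symbols in buckets so that any $k$ can be recovered by reading at most one entry per bucket. Our copying lemma is the standard expander argument for such codes [11, 12], with a stash as in cuckoo hashing [13]. Random parity checks for batch codes appear in [14]. A batch decoder, however, may subtract what it reads or work in characteristic two. Our rows must be sums of labels over $\mathbb R$ with every coefficient equal to $+1$. The main task in Sec. 3 is to meet this constraint while keeping a square-root overhead.

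Rao and Vardy [15] and Li and Wootters [16] prove square-root redundancy bounds for linear codes with disjoint recovery sets. Theorem 5.2 adapts the tensor-power idea of [16]. We must additionally handle encodings that represent only the sum of the requested items, and obtain the right dependence on $b$. We also use perfect hash families [17], a dictionary in the style of Tunstall [18], and Odlyzko's count of binary vectors in a subspace [19].

## 3 Parity Bundling

In this section, we bundle sparse rows without examining their conflict graph.

### 3.1 Algorithm Description

The case $k=2$ shows the idea. Arrange $(v+1)^2$ bundles in a square grid. For each bin number $1,\dots,b$, put $v^2$ new unit vectors as labels in the upper left $v\times v$ square. Fill the last row and column so that every grid row and column sums to zero. Default bins have label $0$.

For a fixed bin number, the label at any position now equals the sum of the labels outside its row and column. A feature can therefore be written either in its own bundle or in $v^2$ other bundles. If the two features of a data row share a bundle, we write one in each way. With $b=255$ and $v=10$, this packs the 25,500 binary features of $X_{25500,2}$ into **121** bundles. Lossless EFB needs **25,500**, and (1) shows that at least 100 are necessary.

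For larger $k$, many substitutions must coexist. Set

$$t=\lceil\log(N/k)\rceil+8,\qquad D=8t,\qquad \ell=\left\lfloor\sqrt{\frac{\lceil N/b\rceil}{512\,kD}}\right\rfloor .$$

Assume $\ell\ge2$, since the other case is handled directly in the proof. Let $m$ be the least multiple of $\ell$ with $m\ge N/b$. Then $mb\le4N$ and $\ell\le N/k\le 2^{t-8}$.

We take $m$ *data bundles* and call their non-default bins *cells*. We label $N$ cells with $e_1,\dots,e_N$ and all other bins with $0$. Write $R_c$ for the label of cell $c$. The data bundles are divided into *groups* of $\ell$, with positions $1,\dots,\ell$ in each group. A *slice* consists of the $\ell$ cells of a group that have the same bin number. There are two kinds of checks.

- **Positive checks** are the blocks of $D$ independent, uniformly random partitions of the cells into blocks of size $\ell$. A block $A$ has label $R_A^+=\sum_{c\in A}R_c$.
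- **Negative checks** come from a family $\Phi$ of $t^2$ independent random maps $[\ell]\to[t^2]$. Each $\varphi\in\Phi$ partitions each slice according to its values on the positions. A resulting part $S$ has label $R_S^-=-\sum_{c\in S}R_c$.

Suppose $a\in A$, and each $c\in A\setminus\{a\}$ lies in a negative check $S_c$. Then

$$R_a=R_A^++\sum_{c\in A\setminus\{a\}}\Big(R_{S_c}^-+\sum_{c'\in S_c\setminus\{c\}}R_{c'}\Big).\tag{2}$$

All coefficients in (2) are $+1$. We call $A\setminus\{a\}$ the *tail*. Copies of the check labels are placed in additional bundles, whose other bins have label $0$. Alg. 1 encodes a row.

---

**Algorithm 1:** Parity Encoding

**Input**: the set $J$ of cells whose indicators equal one in the row

1. Choose a positive check $A_a\ni a$ for each $a\in J$, as in Lemma 3.3 below.
2. In each group, choose one $\varphi\in\Phi$ that is injective on the positions of the tail cells.
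3. For each tail cell $c$, let $S_c$ be its negative check under that map, and select the cells of $S_c\setminus\{c\}$.
4. Select one copy of every chosen check, all in distinct bundles, by bipartite matching.

**Output**: the selected bins, and bin $0$ in every other bundle

---

### 3.2 Theoretical Analysis

**Theorem 3.1** *Let $1\le k\le N$ and $L=\log(2N/k)$. The dataset $X_{N,k}$ has a systematic lossless bundling with at most*

$$\frac Nb+O\!\left(\Big(k+\sqrt{kN/b}\Big)L^6\right)$$

*bundles. A polynomial-time randomized construction succeeds with probability at least $1/2$, and each row is then encoded in polynomial time. The original histograms are recovered with $O(NL^3)$ additions and subtractions.*

The proof uses two lemmas. For the first, suppose copies of some items occupy non-default bins. We say that this layout *serves* a set of items if they have copies in pairwise distinct bundles.

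**Lemma 3.2** *Consider $P$ items and an integer $\kappa\ge1$. Each of the following is achieved by a random layout with probability at least $2/3$.*

*(a) With $O(\log(2+P/\kappa))$ copies per item and $O((\kappa+P/b)\log(2+P/\kappa))$ bundles, every set of at most $\kappa$ items is served.*

*(b) With $O(\kappa+P/b)$ bundles, each of $n$ given sets of at most $\kappa$ items is served after removing at most $\lceil\log 2n\rceil$ of its items.*

**Lemma 3.3** *With probability at least $0.9$, the following holds for every set $J$ of at most $k$ cells with nonzero labels. One can find in polynomial time distinct positive checks $A_a\ni a$, for $a\in J$, whose tails are disjoint. Together, the tails have at most one cell in each bundle and fewer than $t$ cells in each group.*

*Proof of Theorem 3.1:* If $\ell<2$, then $N/b=O(kL)$. Lemma 3.2(a), with items $e_1,\dots,e_N$, gives $O(kL^2)$ bundles and proves the theorem. Assume now that $\ell\ge2$.

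A random map $[\ell]\to[t^2]$ fails to be injective on a given set of at most $t$ positions with probability less than $1/2$. There are at most $\ell^t$ nonempty sets of this kind. Except with probability $\ell^t2^{-t^2}\le2^{-8t}$, each has an injective map in $\Phi$. With Lemma 3.3, this justifies steps 1 and 2.

Tail cells in one group have different positions, and hence different values under the chosen map. Their checks $S_c$ therefore occupy disjoint sets of bundles. So step 3 selects at most one cell per bundle.

The chosen checks are distinct, and there are at most $k\ell$ of them. The total number of checks is

$$P\le(D+t^4)\,mb/\ell\le2t^4mb/\ell .$$

Apply Lemma 3.2(a) with $\kappa=k\ell$. Since $\log(2+P/\kappa)=O(t)$ and $\ell=\Theta(\sqrt{m/(kt)})$, step 4 needs

$$O\big((k\ell+t^4m/\ell)\,t\big)=O\big(t^6\sqrt{kN/b}\big)$$

additional bundles. Also, $m\le N/b+\ell$ and $t=O(L)$, which gives the stated count. The three independent random choices all succeed with probability above $1/2$.

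Summing (2) over $a\in J$ shows that the selected labels add up to the row. The data bundles make the bundling systematic. Each cell lies in $D+t^2$ checks, and each check has $O(t)$ copies. The labels thus have $O(Nt^3)$ nonzero entries in total, all equal to $\pm1$. This bounds the recovery cost. $\square$

**Discussions:** (1) The layout does not depend on the rows, so it is also lossless on future rows with at most $k$ ones. (2) Let $X$ be any dataset with at most $k$ ones per row. Restricting it to a column basis preserves this sparsity. For fixed $b$ and $k=o(\operatorname{rk}X)$, Theorem 3.1 and (1) therefore give

$$Q(X)=(1+o(1))\operatorname{rk}X/b,$$

and a bundling of this size is found in randomized polynomial time. This is consistent with the NP-hardness in [1], which concerns exclusive bundlings only.

## 4 Token Bundling

In this section, we allow rows of any density. A frequent indicator should cost only a fraction of a bundle, so we weight each indicator by its information content. The numbers $p_j$ below are arbitrary, and the natural choice is the frequency of indicator $j$.

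**Theorem 4.1** *Let $p_1,\dots,p_N\in(0,1/2]$ and $w_j=\min\{1,\log_B(1/p_j)\}$. Suppose that $\sum_jp_jw_j\le h$, and that $\sum_jx_jw_j\le h$ for every row $x$ of $X$. Then*

$$Q(X)=O\big(\operatorname{rk}X/b+h+\log^{13}(2nNB)\big).$$

*Proof:* The hypotheses survive restriction to a column basis, so assume $N=\operatorname{rk}X\ge1$. Since $w_j\ge1/\log B$, we have $\sum_jp_j\le h\log B$.

Scan the indicators, starting a new *block* whenever the sum of the $p_j$ in the current block would exceed $\frac12\ln B$. A single indicator always fits, as $B\ge3$. Two consecutive blocks together exceed the limit, so there are at most $1+4h/\ln2\le1+6h$ blocks.

A *token* is a single indicator, or a nonempty subset $S$ of one block with $\sum_{j\in S}w_j\le1/2$. Its label is its incidence vector. A token of the second kind satisfies $\prod_{j\in S}p_j\ge B^{-1/2}$. Within one block,

$$\sum_S\prod_{j\in S}p_j\le\prod_j(1+p_j)\le B^{1/2},$$

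so a block has at most $B$ such tokens. The number $P$ of tokens is thus at most $N+(1+6h)B$. It is also at most $N(1+B)$.

Split the ones of a row into tokens block by block, starting a new token whenever the weight would exceed $1/2$. Two consecutive tokens in a block weigh more than $1/2$ together. Every row is therefore a disjoint union of at most $(1+6h)+4h$ tokens.

By Lemma 3.2(b), $O(N/b+h+1)$ bundles represent all but $\sigma=\lceil\log2n\rceil$ tokens of every row. Represent the remaining tokens by Theorem 3.1 for $X_{P,\min\{\sigma,P\}}$, mapping its unit vectors linearly to the token labels. This takes

$$P/b+O\big((\sigma+\sqrt{\sigma P/b})\log^62P\big)=O\big(P/b+\sigma\log^{12}2P\big)$$

further bundles. The selected labels sum to the row. $\square$

## 5 Lower Bounds

### 5.1 Overall Comparison

Table 1 summarizes the sparse case. Its first line holds because every two features conflict. For the second, two indicators cannot both have all their copies in the same single bundle. At most $q$ indicators thus have just one copy, and $qb\ge2N-q$. Hence copying alone cannot reach the leading term $N/b$.

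Table 1: Number of bundles for the binary features of $X_{N,k}$, with $b\ge32$ and $3\le k\le N/b$.

| Lossless method | Bundles |
|---|---|
| EFB, with an optimal coloring | $N$ |
| Copying only (labels $0,e_1,\dots,e_N$) | $\ge 2N/(b+1)$ |
| **Parity Bundling** | $\le N/b+O(\sqrt{kN/b}\,\log^6(2N/k))$ |
| Any systematic bundling | $\ge N/b+\sqrt{kN/b}/360$ |
| Any bundling | $\ge N/b+k/30$ |

### 5.2 Analysis on Sparse Rows

Inequality (1) compares spaces of linear functions. Comparing polynomials of degree $k$ gives more.

**Theorem 5.1** *If $b\ge32$ and $2\le k\le N/b$, then $Q(X_{N,k})\ge N/b+k/30$.*

*Proof:* Take a lossless bundling with $q$ bundles. We may assume $q\le2N/b$. By Lemma 2.2, each coordinate $x_j$ is a sum of functions that each depend on one bundle. A product of $k$ coordinates is therefore a linear combination of products of non-default bin indicators from at most $k$ distinct bundles. The $\binom Nk$ products of $k$ distinct coordinates are linearly independent on $X_{N,k}$. With $q'=q+k$, we obtain

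$$\binom Nk\le\sum_{d\le k}\binom qd b^d\le\sum_{d\le k}\binom qd b^d\binom k{k-d}\le\binom{q'}k\left(\frac{qb+k}{q'}\right)^k .$$

The last step is Maclaurin's inequality: the $k$-th elementary symmetric polynomial of nonnegative numbers with a given sum is largest when they are equal. Here the numbers are $q$ copies of $b$ and $k$ copies of $1$.

Since $q'\le3N/b\le N$, taking logarithms gives

$$k\ln\frac{qb+k}N\ge\sum_{i=0}^{k-1}\ln\frac{1-i/N}{1-i/q'}\ge\frac{k(k-1)}2\left(\frac1{q'}-\frac1N\right).$$

Using $\ln z\le z-1$ and $k-1\ge k/2$, we conclude that

$$qb-N\ge\frac k4\left(\frac b3-1\right)-k\ge\frac{kb}{30}.\qquad\square$$

The quantity $Q(X_{N,k})$ is nondecreasing in $k$. Together with Theorem 3.1, this proves that for fixed $b\ge32$ it equals $(1+o(1))N/b$ exactly when $k=o(N)$.

**Theorem 5.2** *If $b\ge32$ and $3\le k\le N/b$, every systematic lossless bundling of $X_{N,k}$ has at least $N/b+\sqrt{kN/b}/360$ bundles.*

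*Proof:* Let there be $q$ bundles, and put $r=qb-N$. We may assume $q\le3N/(2b)$. We will exhibit many independent polynomials on a space of dimension $r+1$.

*The space.* Let $R:\mathbb R^{qB}\to\mathbb R^N$ be the linear map sending each bin to its label. Let $y(x)\in\{0,1\}^{qB}$ mark the bins of row $x$, so that $Ry(x)=x$. For each $j$, systematicity gives a vector $u_j$ with $Ru_j=e_j$. It has exactly two nonzero entries, which are opposite and lie in one bundle, the *home* of $j$. Define

$$z(x)=y(x)-\sum_jx_ju_j .$$

Every $z(x)$ belongs to the space $V$ of vectors in $\ker R$ whose coordinate sums are the same in all bundles. The vectors with equal sums form a space of dimension $qb+1$. That space contains the $u_j$, so $R$ maps it onto $\mathbb R^N$. Hence $\dim V=r+1$.

*Private bins.* The vectors $u_j$ with a common home are linearly independent. Their supports thus form a forest on the $B$ bins, with at most $b$ edges. Call a bundle *crowded* if its forest has at least $b/2$ edges. The number $q_0$ of crowded bundles satisfies $N\le q_0b+qb/2$, so $q_0\ge N/(4b)$.

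In a crowded bundle, root each tree and classify the edges by the parity of the depth of their child endpoint. Keep $s=\lceil b/4\rceil\ge8$ edges from the larger class. The child endpoint of a kept edge meets no other kept edge. We call it the *private bin* of that indicator.

*An evaluation matrix.* Put $\tau=\lceil k/6\rceil$, so that $3\tau\le k$ and $\tau\le q_0$. Define a matrix $M$ as follows.

- A row of $M$ chooses $\tau$ crowded bundles and three kept indicators in each. It corresponds to the data row $x$ with these $3\tau$ ones.
- A column chooses $\tau$ crowded bundles and two kept indicators in each. It corresponds to the product of the $2\tau$ coordinates at their private bins.
- The entry is this product evaluated at $z(x)$.

The columns are evaluations of homogeneous polynomials of degree $2\tau$ on $V$. Therefore

$$\operatorname{rk}M\le\binom{r+2\tau}{2\tau}.\tag{3}$$

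In a bundle not chosen by the row, $z(x)$ has only one nonzero coordinate. An entry of $M$ thus vanishes unless its row and column choose the same bundles. So $M$ is block diagonal, with $\binom{q_0}\tau$ blocks.

Fix a block. In each chosen bundle, $\sum_jx_ju_j$ is nonzero at exactly three private bins, and $y(x)$ alters just one coordinate. So $z(x)$ is nonzero at two or more of these three bins, and at no more than four private bins altogether.

It follows that every row has at most $6^\tau$ nonzero entries. Every row also has a nonzero entry in a column whose pairs lie inside its triples. A column lies inside $(s-2)^\tau$ rows in this sense. The block therefore has at least $\binom s3^\tau/(s-2)^\tau=(s(s-1)/6)^\tau$ nonzero columns. The supports of a row basis cover all these columns, so the block has rank at least

$$\big(s(s-1)/36\big)^\tau\ge(b/26)^{2\tau}.$$

Combining this with (3) gives

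$$\left(\frac{q_0}\tau\right)^\tau\left(\frac b{26}\right)^{2\tau}\le\left(\frac{e(r+2\tau)}{2\tau}\right)^{2\tau}.$$

Since $q_0\tau\ge kN/(24b)$, we get $r+2\tau\ge b\sqrt{q_0\tau}/(13e)\ge b\sqrt{kN/b}/180$. Theorem 5.1 gives $r\ge kb/30\ge2\tau$. Hence $r/b\ge\sqrt{kN/b}/360$. $\square$

### 5.3 Analysis on Rows of Any Density

**Theorem 5.3** *Let $X$ have $n$ i.i.d. rows, each of entropy $H$ bits. Then*

$$\mathbb E\,Q(X)\ge\frac{nH-2N}{n\log B+bN}.\tag{4}$$

*Suppose also that $n\ge bN$, the original features are independent, and each default bin is a most probable bin of its feature. With $T=\mathbb E[\operatorname{rk}X]/b+H/\log B$, we have*

$$\Omega(T)-O(1)\le\mathbb E\,Q(X)\le O\big(T+\log^{13}(2nNB)\big).$$

*Proof:* There are $B^{qn}$ bundlings with $q$ bundles. Each is lossless only for matrices whose columns lie in a fixed space of dimension at most $qb+1$. A space of dimension $d$ contains at most $2^d$ binary vectors, because some $d$ coordinates determine the others. Thus at most $B^{qn}2^{(qb+1)N}$ matrices have $Q(X)=q$.

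Since $0\le Q(X)\le N$, the entropy of $Q(X)$ is at most $N$. The chain rule gives

$$nH\le N+\mathbb E\big[Q(X)\,n\log B+(Q(X)\,b+1)N\big],$$

which is (4). For $n\ge bN$, it implies $\mathbb E\,Q(X)\ge(H-1)/(2\log B)$. Averaging this with (1) proves the lower bound.

For the upper bound, set $p_j=\Pr[x_j=1]\le1/2$ and discard indicators with $p_j=0$. Take $w_j$ as in Theorem 4.1. By independence, $H$ is the sum of the feature entropies, so $\mu=\sum_jp_jw_j\le H/\log B$.

The weight $Z_i$ of row $i$ has mean $\mu$ and is a sum of independent $[0,1]$-valued variables, one per feature. Since $2^z\le1+z$ on $[0,1]$, we have $\mathbb E\,2^{Z_i}\le e^\mu$. Jensen's inequality gives $\mathbb E\max_iZ_i\le\log n+\mu\log e$. Apply Theorem 4.1 with $h=\max\{\mu,\max_iZ_i\}$ and take expectations. $\square$

**Discussions:** (1) Take $N$ independent binary features, each nonzero with probability $k/N$, where $\log^{13}N\le k\le N/2$. With $n=N^3$ rows, all pairs conflict except with probability at most $N^2e^{-N}$. Lossless EFB then needs $N$ bundles, whatever $b$ is. With $b=\lceil N/k\rceil$, Theorem 5.3 gives $O(k)$ bundles in expectation, using $O(N)$ counters in total.

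(2) For $s$ independent features, each uniform on $\beta$ bins, the bound (4) tends to $s\log\beta/\log B$ as $n\to\infty$. When $B$ is a power of $\beta$, co-coding attains this up to rounding. When $\beta=B$, no lossless method saves any columns in the limit.

## 6 Conclusion

We have shown that lossless bundling does not need exclusive features. For fixed bin capacity, rows with $o(\operatorname{rk}X)$ nonzeros can be packed asymptotically as tightly as rank allows. For sufficiently many i.i.d. rows with independent features, rank and entropy determine the expected optimum up to constant factors and an additive polylogarithmic term.

These results count columns in the format that EFB produces. They do not bound sparse row-wise implementations, and we have not measured training time. The logarithmic factors in the general construction are large, although the grid example shows savings at moderate sizes. It remains open whether these factors can be removed, and whether non-systematic bundlings can beat the square-root term of Theorem 5.2.

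# Supplementary materials

## 1 Proof of Lemma 3.2

Take $d\ge2$ tables of $w=\max\{\lceil P/b\rceil,16\kappa\}$ bundles each, and put $W=dw\ge32\kappa$. Independently for each table, place the items in its non-default bins by a uniformly random injection. Call a set of $j$ items *tight* if all its copies lie in at most $j$ bundles.

Within one table, $j$ given items fall into $u$ given bundles with probability at most $(u/w)^j$. Now fix $j$ bundles, with $u_i$ of them in table $i$. By the AM–GM inequality, they contain all copies of the given items with probability at most $\prod_i(u_i/w)^j\le(j/W)^{dj}$.

For $1\le j\le\kappa$, the expected number of tight $j$-subsets of a set of at most $U$ items is therefore at most

$$\binom Uj\binom Wj\left(\frac jW\right)^{dj}\le\left[e^2\,\frac Uj\left(\frac jW\right)^{d-1}\right]^j\le\left[e^2\,\frac U\kappa\,32^{1-d}\right]^j.\tag{5}$$

For (a), take $U=P$ and $d=2+\lceil\log(1+P/\kappa)\rceil$. Then (5) is at most $4^{-j}$. With probability at least $2/3$, no nonempty set of at most $\kappa$ items is tight, and Hall's theorem applies.

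For (b), take $U=\kappa$ and $d=2$, so that (5) is again at most $4^{-j}$. Put $\sigma=\lceil\log2n\rceil$. If a maximum matching for one of the given sets misses more than $\sigma$ items, the deficiency form of Hall's theorem gives a tight subset of size greater than $\sigma$. Over all $n$ sets, this has probability at most $n4^{-\sigma}/3<1/3$. $\square$

## 2 Proof of Lemma 3.3

Fix $J$ with $1\le|J|=j\le k$, and put

$$\nu=jD\ell,\qquad u=jt,\qquad\rho=\frac{\nu\ell}m\le\frac j{512k}.$$

Visit the pairs $(a,p)\in J\times[D]$ in a fixed order. If the block of $a$ in partition $p$ is already known, skip the pair. Otherwise, reveal the other $\ell-1$ cells of that block one at a time. We call these steps *draws*, and there are at most $\nu$ of them.

Given the past, a draw is uniform on at least $mb-k\ell\ge mb/2$ cells. It thus lands in any specified $f$ bundles with probability at most $2f/m$. We bound two bad events, using $\binom\nu u\le(8e\ell)^u$ for both.

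*Collisions.* A draw is a collision if its bundle was hit by an earlier draw, or lies in a group containing a cell of $J$. There are at most $\nu+j\ell\le2\nu$ such bundles. The probability of at least $u$ collisions is at most

$$\binom\nu u\left(\frac{4\nu}m\right)^u\le(32e\rho)^u.\tag{6}$$

*Heavy groups.* A group is heavy if it receives at least $t$ draws. Suppose at least $u=jt$ draws land in heavy groups. Then some $j$ groups together receive at least $u$ draws: take $j$ heavy groups if there are that many, and otherwise take all of them and add arbitrary groups. This has probability at most

$$\binom{m/\ell}j\binom\nu u\left(\frac{2j\ell}m\right)^u\le\left(\frac{8et\ell}\rho\right)^{u/t}\left(\frac{2e\rho}t\right)^u\le(e\sqrt\rho)^u.\tag{7}$$

The last step uses $8e\ell\le2^t$, $t\le2^t$, $\rho^{-1/t}\le\rho^{-1/2}$ and $t\ge8$.

Both (6) and (7) are at most $2^{-u}(j/k)^{u/2}\le(2^{-t}j/k)^j$. There are at most $(eN/j)^j$ sets $J$ of size $j$. The probability that either event occurs for some $J$ is therefore at most

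$$2\sum_{j\ge1}\left(\frac{eN}{2^tk}\right)^j\le2\sum_{j\ge1}\left(\frac e{256}\right)^j<0.1 .$$

Assume from now on that neither event occurs for any $J$.

*A clean pair exists.* Call a pair *clean* if it was not skipped and each of its draws satisfies three conditions: its bundle receives no other draw, its group contains no cell of $J$, and its group is not heavy.

We charge each pair that is not clean to a collision or to a draw in a heavy group. A draw in a heavy group is charged for its own pair. A collision is charged for its own pair and for at most one more:

- If it draws a cell $a'\in J$ in partition $p$, it is charged for the skipped pair $(a',p)$.
- If its group contains no cell of $J$, it is charged for the pair that first hit its bundle.

These two cases are mutually exclusive, and every pair that is not clean gets charged. Fewer than $3u$ of the $jD=8u$ pairs are charged, so some pair $(a,p)$ is clean.

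*Induction on $|J|$.* Let $A_a$ be the block of a clean pair, and choose checks for $J\setminus\{a\}$ inductively. The block $A_a$ contains no other cell of $J$, so it differs from those checks. Each of them is a block through a cell of $J$. In the procedure for $J$, each of their cells therefore belongs to $J$ or was drawn for a pair other than $(a,p)$.

By cleanness, a cell in the tail of $A_a$ shares its bundle with no other tail cell. A group meeting this tail contains no cell of $J$ and receives fewer than $t$ draws, so it contains fewer than $t$ tail cells in total. All other groups satisfy the bound by induction. Finally, a clean pair can be found by running the procedure on the known partitions, so the checks are found in polynomial time. $\square$
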